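# Width Cannot Replace a Bit: The Exact Precision–Depth Threshold for Counting in Quantized Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakrabarti, Pitassi and Alman showed that dropping one bit of precision makes a Transformer less expressive. Their separation concerns one layer with one head and one value coordinate, and a slightly wider model repairs it. They left several layers open.

We determine what a bit is worth at every constant depth. The task is to check that brackets in a text of length $n$ are balanced and nested to depth less than $k$. With $L$ layers and $p$-bit saturating fixed-point arithmetic, one head with two value coordinates suffices if $k\le L(2^p-2)$. Otherwise the required width is $n^{1/L}$ up to polylogarithmic factors, even for accuracy $51\%$ on an explicit balanced distribution. The lower bound is unconditional and covers encoders with arbitrary embeddings and MLPs.

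For one layer, dropping a bit raises the width from $3$ to $\Omega(n/8^p)$. We also obtain separations at every depth for floating-point formats and for overflow to infinity. The multi-layer proof rests on a switching lemma whose random restrictions preserve bounded nesting.

## 1 Introduction

Quantization makes each arithmetic operation of a Transformer cheaper, and the savings can be spent on a larger model. So it matters whether the power lost with a bit of precision can be recovered by adding heads, dimensions or layers.

**Quantization.** We study the setting of Chakrabarti, Pitassi and Alman [CPA26]. The numerator and denominator of attention are summed from left to right, with rounding after each addition. Call each running sum an *accumulator*. A layer with $H$ heads of value dimension $d_v$ has
$$W=H(d_v+1)$$
accumulators per token. We call $W$ the *width*.

For one layer with $H=d_v=1$, [CPA26] prove that a promise version of equality on $(2p-1)$-bit strings is computable with $p$ bits but not with $p-1$. Their lower bound is the communication inequality $Wp\ge m$ for $m$-bit strings. This inequality charges a factor of only $p/(p-1)$ in width for a lost bit.

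**Theoretical Understanding of Precision.** Li, Liu, Zhou and Ma [LLZM24] observed that rounded addition preserves order, and deduced that constant-precision Transformers lie in $\mathsf{AC}^0$. With padding, uniform families capture uniform $\mathsf{AC}^0$ [LK25, SMCS26]. With causal masking and no positional embeddings, they recognize only star-free languages [NCB26]. These results group all constant precisions and depths together.

**Equality of Counts.** Our task compares the numbers of opening and closing brackets. It is the bounded-depth Dyck language with a neutral letter. Bounded-depth Dyck languages are a standard test for Transformers [YPPN21], and they separate the dot-depth hierarchy [BK78]. Positional embeddings call for lower bounds against arbitrary numerical predicates. Barloy et al. [BCPZ22] proved such a bound for nesting depth one and asked about larger depths.

**Multi-Layer Transformer Limitations.** Depth separations are known for decoders with a bound on the product of heads, dimension and precision [CPW24]. They are also known for models whose attention sums are exact [YCC25]. To our knowledge, no published result separates adjacent precisions at several layers, or at widths growing polynomially with $n$.

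### 1.1 Main Results

Write $1$ and $-1$ for the two brackets and $0$ for any other token. For $x\in\{-1,0,1\}^n$, let $\mathsf{BAL}_k(x)=1$ if all prefix sums of $x$ lie in $[0,k-1]$ and the total is zero. Otherwise let $\mathsf{BAL}_k(x)=0$.

**Theorem 1.1 (Informal).** *Fix $p\ge3$, $L\ge1$ and $k\ge2$. The least width of an $L$-layer Transformer that computes $\mathsf{BAL}_k$ in $p$-bit saturating fixed-point arithmetic is*

1. *$n^{1/L}$, up to polylogarithmic factors, if $k>L(2^p-2)$;*
2. *at most $3$ if $k\le L(2^p-2)$.*

At subpolynomial width, the number of layers needed is therefore exactly
$$\left\lceil \frac{k}{2^p-2}\right\rceil .$$

Take $k=L(2^p-2)$. Then $L$ layers of width $3$ suffice with $p$ bits. With $p-1$ bits, even $2L$ layers need polynomial width, because $2L(2^{p-1}-2)<k$.

Width $O(n^{1/L})$ is achievable with three bits. So until precision reaches the threshold, all bits beyond the third together save at most a polylogarithmic factor.

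Our lower bounds restrict only the accumulators. Embeddings, queries, keys and MLPs may use real numbers and any number of dimensions.

## 2 Technique Overview

**Input Representations.** Token $j\in[n]$ holds $x_j$. Positions $-1$, $0$ and $n+1$ hold fixed placeholders, and the answer is read at $n+1$. Appendix A defines the model.

**Lower Bounds.** We show that $\mathsf{BAL}_k$ survives $k-1$ rounds of random restrictions, while an accumulator with $w$ possible values collapses to a shallow decision tree after $w-1$ rounds. The numbers of rounds add across layers.

Several earlier ideas enter here. Order preservation is from [LLZM24]. A correspondence between width and alternation depth was found for mazes by Barrington et al. [BLMS98]. Our hard strings encode formulas in which each gate has at most one witness, as in work on unambiguous alternation [ST07]. Our switching lemma is a variant of Håstad's [Hås86], proved by Razborov's encoding method [Raz95].

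**Upper Bounds.** Each layer keeps a saturating counter and passes to the next layer the steps it could not absorb. The ranges of the counters add, matching the lower bound exactly. As in [CPA26], small attention weights are rounded away in the denominator while still contributing to the numerator.

### 2.1 Tradeoff with Fixed-Point Precision: One Layer

We begin with a bound in which $p$ may grow with $n$. It holds whether overflow saturates, as in [LLZM24], or produces infinity, as in [CPA26].

**Theorem 2.1 (One-Layer Tradeoff).** *Let $p\ge3$, $n\ge1$ and $k=2^p-2$. Under either overflow rule:*

1. *every one-layer Transformer computing $\mathsf{BAL}_k$ with $(p-1)$-bit fixed-point accumulators has*
$$W\ge \frac{\lfloor n/2^{p+1}\rfloor}{160\cdot4^p};$$
2. *a one-layer $p$-bit Transformer with $H=1$, $d_v=2$ and constant embedding dimension computes $\mathsf{BAL}_k$.*

*Proof overview.* On a suitable random balanced string, an accumulator that responds to many letters soon exhausts its range. It then forgets everything earlier or ignores everything later. Each accumulator can therefore detect changes at only a few positions. The proof is in Appendices B.1 and B.3.

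### 2.2 Tradeoff with Fixed-Point Precision: Theorem 1.1

From here on, $k$, $L$ and the number formats are fixed, and $n$ is sufficiently large.

**Theorem 2.2 (Tight Tradeoff at Every Depth).** *Let $p\ge3$, $L\ge1$ and $k\ge2$. Consider $L$-layer Transformers in $p$-bit saturating fixed-point arithmetic.*

1. *If $k>L(2^p-2)$, computing $\mathsf{BAL}_k$ requires width $n^{1/L}/(\log n)^{O(k)}$, and width $O(n^{1/L})$ suffices.*
2. *If $k\le L(2^p-2)$, it can be computed with $H=1$, $d_v=2$ and embedding dimension $O(\log n)$.*

The theorem follows from three lemmas. The first applies to any order-preserving rounding rule.

**Lemma 2.3 (Lower Bound).** *Let $w_1,\dots,w_L\ge2$ satisfy $\sum_\ell(w_\ell-1)\le k-1$. There is a distribution on $\{-1,0,1\}^n$, giving probability $1/2$ to each value of $\mathsf{BAL}_k$, with the following property. Every $L$-layer Transformer of width $W$ whose layer-$\ell$ accumulators have at most $w_\ell$ values is correct with probability at most*
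$$\frac12+\frac{W(\log n)^{O(k)}}{n^{1/L}}.$$

Say that a format *counts to $B$* if, at scale one, it contains the integers in $[-B,B]$, rounds $B+1$ to $B$, and rounds $-B-1$ to $-B$.

**Lemma 2.4 (Upper Bound).** *If a format counts to $B\ge3$ and $k\le2BL$, then $L$ layers in that format compute $\mathsf{BAL}_k$ with $H=1$, $d_v=2$ and embedding dimension $O(\log n)$.*

**Lemma 2.5 (Wide Upper Bound).** *If a format counts to $B\ge3$, then for every $k$, $L$ layers in that format compute $\mathsf{BAL}_k$ with width and embedding dimension $O(n^{1/L})$.*

*Proof of Theorem 2.2.* Saturating $p$-bit fixed point has $2^p-1$ values and counts to $2^{p-1}-1$. Apply the three lemmas. ∎

### 2.3 Overview of Floating-Point Results

A floating-point format with $s$ mantissa bits counts to $2^{s+1}$. At every depth, this separates it from all formats with $s+2$ bits in total. With two exponent bits the separation is by a single bit, whereas the floating-point softmax result of [CPA26] has a gap logarithmic in $p$.

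Appendix C gives the statement. It also proves a one-bit separation at every depth for fixed point with overflow to infinity.

## 3 Conclusion

For bounded counting, one bit of accumulator precision is worth about a factor of two in depth, and subpolynomial width cannot substitute for it.

Three limitations remain.

- The lower bounds concern sequential, order-preserving summation. They do not cover tree summation, wrap-around overflow or an extra pass to subtract the maximum score.
- For $L\ge2$, our bound is nontrivial only when $n$ is very large compared with $k$. For one layer, $n\gg8^p$ is enough.
- With $e>2$ exponent bits, our floating-point separation has a gap of $e-1$ bits, and the exact threshold is open.

## A Notations and Preliminaries

### A.1 Transformers

Position $i$ starts in a state $X_i$ determined by $i$ and its token. A head forms queries, keys and values from the states and sets $A_{ij}=\exp\langle Q_i,K_j\rangle$. It then divides $\sum_jA_{ij}V_j$ by $\sum_jA_{ij}$. Each scalar sum starts at zero and is accumulated in increasing order of $j$. A position-wise map, including the residual connection and the MLP, produces the next state. Our constructions use no mask.

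The lower bounds use only two properties of a layer.

- The addend that position $j$ contributes to an accumulator of position $i$ depends only on $i,j,X_i,X_j$.
- The next state of position $i$ depends only on $i$, $X_i$ and the final contents of its $W$ accumulators.

In particular, they allow arbitrary masks and layer normalization.

### A.2 Decision Trees and Anticoncentration

The *query depth* of a function of Boolean variables is the least depth of a decision tree computing it. The leaves may carry arbitrary labels. We use three standard facts.

1. A predicate of query depth $r$ has both a DNF and a CNF of width $r$.
2. If a predicate and its negation both have DNFs of width $t$, its query depth is at most $t^2$ [BdW02].
3. A linear combination of $q$ independent fair bits with nonzero coefficients takes any given value with probability at most $q^{-1/2}$ [Erd45].

### A.3 Computations with Bounded Precision

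An *accumulator with $w$ values* has a totally ordered set of $w$ possible contents. For each addend $a$, its update $c\mapsto c\oplus a$ is nondecreasing.

The $p$-bit fixed-point format consists of the integers in $[-B,B]$, where $B=2^{p-1}-1$, multiplied by a scale. Different tensors may use different scales, as the numerator and denominator do in [CPA26]. Scales do not depend on the input, so a number is described by $p$ bits, as their lower bound requires. Rounding is to the nearest value, and addends are rounded to the accumulator's format before addition.

Under *saturation*, a result out of range becomes the nearest endpoint. Under *overflow to infinity*, it becomes $\pm\infty$, and an infinite accumulator keeps its value. Both rules preserve order.

The position-wise maps in our constructions are constant-depth Boolean circuits applied to comparisons of integers with constants. These can be evaluated by constant-depth ReLU networks in the same format, using
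$$[c\ge a]=\mathrm{ReLU}(1-\mathrm{ReLU}(a-c)),\qquad \bigwedge_i b_i=\mathrm{ReLU}\Big(1-\sum_i(1-b_i)\Big),$$
and the symmetric formula for $[c\le a]$. Rounding and overflow preserve whether an integer is at least $1$ or at most $0$, which is all these identities need.

### A.4 Self-attention Computation with Bounded Precision

**Lemma A.1.** *Suppose the format counts to $B\ge3$, and the values $V_j$ have integer coordinates in $[-B,B]$. Using $O(\log n)$ positional coordinates, one head can deliver to each position $i\ge0$ the rounded left-to-right sum of the $V_j$ over either*

- *(a) all $j\ge0$ with $g(j)=g'(i)$, for any fixed labelings $g,g'$ by $O(\log n)$ bits; or*
- *(b) all $j$ with $0\le j<i$.*

*Part (a) also holds for fixed point with overflow to infinity.*

*Proof.* Give position $-1$ zero key and zero value, so that its score is $0$. We will give selected positions score $-1$ and all others score at most $-2$.

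Store the weights at scale $1/3$. The three kinds of weight then round to $1$, $1/3$ and $0$. Give the denominator scale $1$, so that it equals exactly $1$. Give the numerator and quotient scale $1/3$. Multiplying the quotient by $3$ yields the required sum.

For (a), let the inner product have one addend $-1$, and a further $-1$ for each bit on which the labels differ.

For (b), write $i$ and $j$ in binary. Begin the inner product with $B$ addends $-1$. For each bit $b$, from least to most significant, append $2B$ addends $i_b(1-j_b)$ and $2B$ addends $-(1-i_b)j_b$. The sum is now $B$ if $j<i$ and $-B$ otherwise. Finish with $B+1$ addends $-1$.

In both cases, every addend can be supplied as a query coordinate times a key coordinate. ∎

## B Proofs of Section 2

### B.1 Lower Bound for One Layer

*Proof of Theorem 2.1(1).* Put $R=2^{p-1}-2$ and $m=2R+1=k-1$. Measured in units of its own scale, each accumulator holds integers in an interval of length $R$.

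**The inputs.** Take $N=\lfloor n/2m\rfloor$ consecutive windows of length $2m$, followed by zeros. Independently fill each window with one of four equally likely types:
$$0^{2m},\qquad 1^m(-1)^m,\qquad(\xi,-\xi),\qquad(\xi,-\xi').$$
Here $\xi$ is uniform in $\{0,1\}^m$, and $\xi'_{j+1}=\xi_j$ with indices modulo $m$. The resulting string is always a YES instance.

Flipping the first letter of a window between $0$ and $1$ gives a NO instance. Call the window *pivotal* for an accumulator of position $n+1$ if this flip changes its final content. In a correct Transformer, each window is pivotal for some accumulator. We show that an accumulator has at most $160m^2$ pivotal windows in expectation. This gives $N\le160m^2W$, which proves the claim since $m<2^p$.

**Wide stretches.** Fix an accumulator. Its query is fixed, so its addend at position $j$ is an integer $a_j(x_j)$. An infinite addend can be replaced by $\pm(R+1)$ without changing its effect.

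Call a stretch of input *wide* if the exact sum of the addends on some subinterval exceeds $R$ in absolute value. With overflow to infinity, the accumulator is infinite by the end of a wide stretch, so no later window is pivotal.

With saturation, suppose that the sum exceeds $R$. A run entering the subinterval at the lowest value must reach the highest value. By monotonicity, all runs merge at that moment. The negative case is symmetric. Hence no earlier window is pivotal.

**Wide stretches are frequent.** Number the positions in a window $1,\dots,2m$. For $j\in[m]$, set
$$\alpha_j=a_j(1)-a_j(0),\qquad \beta_j=a_{m+j}(-1)-a_{m+j}(0).$$
Call the window *sensitive* if $\alpha_1\ne0$. This property does not depend on the input, and only sensitive windows can be pivotal. We claim that a stretch containing $q=32m^2$ sensitive windows is wide with probability at least $1/4$.

Suppose first that one of these windows has $\alpha_1=\dots=\alpha_m$. Its first-half sums under the first two types differ by at least $2R+1$. One of those types therefore makes the stretch wide.

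Otherwise, consider any of the $q$ windows. Under the last two types its total is a constant plus, respectively,
$$\sum_j\xi_j(\alpha_j+\beta_j)\qquad\text{or}\qquad\sum_j\xi_j(\alpha_j+\beta_{j+1}).$$
If both linear forms vanished, all $\alpha_j$ would be equal. So at least one type gives a nonzero form. By Chernoff's bound, with probability at least $1/2$, at least $4m^2$ of the windows receive such a type.

In each of those windows, leave one bit with nonzero coefficient random, and condition on everything else. By Fact 3, the stretch's total lies among the $m$ integers of $[-R,R]$ with probability at most $m/\sqrt{4m^2}=1/2$. This proves the claim.

**Wrapping up.** Split the sensitive windows into consecutive groups of $q$, with at most one incomplete group. Complete groups span disjoint stretches, which are independently wide with probability at least $1/4$.

Scan them from the left for overflow to infinity, or from the right for saturation. In expectation at most four are scanned up to and including the first wide one. No window beyond it is pivotal. Including the incomplete group, the expected number of pivotal windows is at most $5q=160m^2$. ∎

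### B.2 Lower Bound at Every Depth

We need two lemmas about restrictions. For the first, split the variables into blocks of size $m$. A *block restriction* treats the blocks independently. In each block it chooses a uniform *pointer* in $[m]$ and sets all other variables to $0$. The variable at the pointer stays free with probability $\rho$, and is otherwise set to $1$.

**Lemma B.1 (Switching).** *Let $\rho\le1/2$, and let $\varphi$ be a DNF or CNF of width at most $u\le m/2$. After a block restriction, $\varphi$ has query depth at least $t$ with probability at most $(12\rho ut)^t$.*

These restrictions never fix an entire block to zero. The encoding must therefore move pointers, which can revive terms that were already falsified. The decoder below uses the revived terms to locate the changes.

*Proof.* By negation, assume that $\varphi$ is a DNF. Delete contradictory terms. A term *mentions* a block if it contains a literal from that block.

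For a restriction $\pi$, build a decision tree as follows. Take the first term not yet falsified. If there is none, output $0$. If it mentions no block with a free variable, output $1$. Otherwise query the free variables of all blocks it mentions, and repeat.

Call $\pi$ *bad* if some path makes at least $t$ queries. Fix such a path and truncate it after $t$ queries. Let $T_1,T_2,\dots$ be its terms, and let $S_i$ be the set of blocks queried at stage $i$. Put $S=\bigcup_iS_i$, so that $|S|=t$. Let $\pi_i$ be $\pi$ extended by the answers before stage $i$. Then:

- $T_i$ is the first term not falsified by $\pi_i$;
- $T_i$ mentions no block in $S_{i'}$ for $i'>i$.

**Encoding.** Change each block in $S_i$ so that it satisfies the literals of $T_i$ on that block.

If $T_i$ has a positive literal there, that literal is at the pointer, and we set it to $1$. Otherwise call the block *negative*. Move its pointer to any variable absent from $T_i$, set that variable to $1$, and set the others to $0$.

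If $\nu$ blocks are negative, this gives at least $(m/2)^\nu$ images $\pi'$. Each satisfies
$$\Pr[\pi]=\Big(\frac{\rho}{1-\rho}\Big)^t\Pr[\pi']\le(2\rho)^t\Pr[\pi'].$$

**Decoding.** We recover $\pi$ from $\pi'$ and a list of $t$ records, one per block of $S$. A record contains a literal's index in $[u]$, the block's stage in $[t]$, and the answer to its query. For a negative block it also contains the old pointer.

Suppose some blocks have been recovered, and let $U\subseteq S$ be the rest. The remaining records reveal the least stage $i$ with $S_i\cap U\neq\emptyset$. Consider the restriction that agrees with $\pi'$ on $U$ and with $\pi_i$ elsewhere. The decoder can form it without knowing $U$, by changing $\pi'$ on the recovered blocks only.

This restriction does not falsify $T_i$. Indeed, every block of $U$ that $T_i$ mentions lies in $S_i$, where $\pi'$ satisfies its literals. So the first unfalsified term is $T_i$ or an earlier term.

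In the first case, that term mentions a block of $S_i\cap U$. In the second, it is falsified by $\pi_i$, so it must also mention a block of $U$. The next record identifies such a block by a literal's index in this term. After $t$ steps, $\pi$ is recovered.

**Counting.** There are at most $(2ut)^t\binom t\nu m^\nu$ lists with $\nu$ negative blocks. Therefore
$$\Pr[\text{bad}]\le(2\rho)^t(2ut)^t\sum_{\nu=0}^t\binom t\nu m^\nu(2/m)^\nu=(12\rho ut)^t.\qquad∎$$

**Lemma B.2 (Thinning).** *Let $f$ have query depth at most $D$. Keep each variable independently with probability $\sigma$, and set the others to zero. The restricted function has query depth at least $t$ with probability at most $(2D\sigma)^t$.*

*Proof.* Take a tree for $f$ with no repeated query on any path. Fix the answers to be given at the first $t$ kept variables. Along the resulting path, each new variable is kept independently with probability $\sigma$. The path meets $t$ kept variables with probability at most $\binom Dt\sigma^t$. Sum over the $2^t$ choices of answers. ∎

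*Proof of Lemma 2.3.* Increase $w_L$ so that $\sum_\ell(w_\ell-1)=k-1$. Write $h_\ell=\sum_{i\le\ell}(w_i-1)$, with $h_0=0$. Set
$$t=\lceil\log_2^2n\rceil,\quad r=kt^2,\quad m=4r,\quad\rho=\frac1{48rt},\quad M=\frac{2m}\rho,\quad G=\Big\lfloor\Big(\frac n{3M^k}\Big)^{1/L}\Big\rfloor .$$
Then $G\ge n^{1/L}/(\log n)^{O(k)}$.

**Strings from trees.** Take a tree of height $k$, with leaves at height zero. Nodes at the $L$ heights $h_1+1,\dots,h_L+1=k$ have $MG$ children. All other internal nodes have $M$ children.

Each leaf holds a bit, which is both its value and its word. For a node $v$ with children $c_1,c_2,\dots$, define
$$\mathrm{val}(v)=1-\sum_i\mathrm{val}(c_i),\qquad \mathrm{word}(v)=1\;\overline{\mathrm{word}(c_1)}\;\overline{\mathrm{word}(c_2)}\cdots,$$
where the bar negates every letter. The letters of $\mathrm{word}(v)$ sum to $\mathrm{val}(v)$.

Suppose $v$ has height $h\ge1$ and all values in its subtree are in $\{0,1\}$. Then
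$$\text{all prefix sums of }\mathrm{word}(v)\text{ lie in }[-\lfloor h/2\rfloor,\lceil h/2\rceil].\tag{1}$$
This is immediate for $h=1$. For larger $h$, a nonempty prefix sum equals $0$ or $1$ minus a prefix sum of a child's word, so (1) follows by induction.

Put $a=\lfloor(k-1)/2\rfloor$, and let $c_1,\dots,c_{MG}$ be the children of the root. The input is
$$1^a\;\mathrm{word}(c_1)\cdots\mathrm{word}(c_{MG})\;(-1)^a,\tag{2}$$
padded with zeros. It fits because the tree has at most $2M^kG^L\le2n/3$ nodes.

Suppose all values below the root are Boolean. If every $c_i$ has value zero, (2) is a YES instance by (1). If exactly one has value one, its total is $1$, and it is a NO instance.

**The distribution.** Initially all leaves are *live*. For $h=1,\dots,k-1$, perform round $h$:

1. At each node of height $h$, retain its first $m$ live children and fix its other live children to value zero.
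2. Apply a block restriction to the retained children's values, with one block per node. If a child was set to $1$, the node has fixed value zero. Otherwise the node is live, with value one minus that of its free child.
3. If $h=h_\ell$ for some $\ell<L$, keep each live node of height $h$ independently with probability $1/G$. Fix the others to zero.

A live node's value is always one free leaf or its negation. We can therefore treat the live values as the variables and fix them at will. Every assignment to them makes all values up to the current height Boolean.

Abort if a node has fewer than $m$ live children in step 1, or if the root ends with fewer than $G$. These counts are binomial with means at least $2m$ and $2mG$, respectively. By Chernoff's bound, the probability of aborting is $n^{-\omega(1)}$.

Finally toss a fair coin. On heads, set all live children of the root to zero. On tails, set a uniformly chosen one to $1$ and the rest to zero. After an abort, use $0^n$ on heads and $10^{n-1}$ on tails. This distribution is balanced and does not depend on the Transformer.

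Put $D=(W+1)r$. We will bound the accuracy by $\frac12+2D/G+n^{-\omega(1)}$. We may assume $D\le G/4$, since otherwise this bound is trivial.

**One round per accumulator value.** Suppose that after round $h_{\ell-1}$, every state entering layer $\ell$ has query depth at most $t$. This holds for $\ell=1$.

Fix an accumulator in layer $\ell$, and identify its values with consecutive integers. Its updates $f_1,f_2,\dots$ are nondecreasing maps, each determined by at most $2t$ queries. For an interval $I$ of values, let $f_j^I$ be $f_j$ followed by clamping to $I$. For $c\in I$ and $i\le j$, define the run
$$P_I(i,c,j)=f_j^I\circ\dots\circ f_{i+1}^I(c),\qquad P_I(i,c,i)=c.$$

We claim that after $q\le w_\ell-1$ further rounds, all $P_I(i,c,j)$ with $|I|\le q+1$ have query depth at most $r$, except with probability $n^{-\omega(1)}$. For $q=0$ they are constant. Further restrictions never increase query depth, so the inductive step need only treat intervals of the next size.

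Let $I=[\alpha,\beta]$ and $J=[\alpha,\beta-1]$. Fix $i<j$, $c\in I$ and $b\in J$. Put $c_i=c$ and $c_\tau=\beta$ for $\tau>i$. Then $P_I(i,c,j)\le b$ holds exactly when
$$\bigvee_{\substack{i\le\tau<j\\ z\in J}}\Big([f^I_{\tau+1}(c_\tau)=z]\ \wedge\ [P_J(\tau+1,z,j)\le b]\ \wedge\bigwedge_{\tau<\eta<j}[f_{\eta+1}(P_J(\tau+1,z,\eta))<\beta]\Big).\tag{3}$$

For the forward direction, let $\tau$ be the last time after $i$ at which the run equals $\beta$, or let $\tau=i$ if there is none. From time $\tau+1$ on, the run stays in $J$ and agrees with the $J$-run.

Conversely, a true conjunction in (3) says that the $I$-run started from $c_\tau$ at time $\tau$ ends at most $b$. The original run is at most $c_\tau$ at that time. By monotonicity, it also ends at most $b$.

By induction, each bracket in (3) has query depth at most $r+2t\le2r$. Each conjunction is thus a CNF of width $2r=m/2$. By Lemma B.1, the next round reduces it to query depth less than $t$, except with probability $2^{-t}$. There are only polynomially many conjunctions over all positions, accumulators and parameters. Except with probability $n^{-\omega(1)}$, every predicate (3) therefore becomes a DNF of width $t$.

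Reverse the order of the values and repeat the argument with $[\alpha+1,\beta]$. The same round makes the complementary predicate $P_I(i,c,j)\ge b+1$ a DNF of width $t$. By Fact 2, each threshold has query depth at most $t^2$. Fewer than $k$ thresholds determine $P_I(i,c,j)$, which proves the claim.

**Passing to the next layer.** Take $q=w_\ell-1$. After step 2 of round $h_\ell$, every accumulator in layer $\ell$ has query depth at most $r$. Each new state depends on $W$ accumulators and one old state, so it has query depth at most $D$.

If $\ell<L$, step 3 reduces this depth below $t$. By Lemma B.2, the failure probability is at most $(2D/G)^t\le2^{-t}$ per position. This restores the hypothesis for layer $\ell+1$.

**Wrapping up.** Except with probability $n^{-\omega(1)}$, the output is now computed by a decision tree of depth $D$ on at least $G$ variables. It distinguishes the final YES and NO inputs only if its all-zero path queries the chosen child. This has probability at most $D/G$. The accuracy is therefore at most $\frac12+\frac D{2G}+n^{-\omega(1)}$. Substituting $D$ and $G$ proves the lemma. ∎

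### B.3 Upper Bounds

*Proof of Lemma 2.4.* We first simulate a saturating counter on $[0,2BL]$ with one value coordinate.

**Construction.** In layer $\ell$, position $j\in[n]$ holds a step $u_j^\ell\in\{-1,0,1\}$, with $u_j^1=x_j$. Position $0$ supplies an initial value $c_0^\ell\in[-B,B]$. Define
$$c_j^\ell=c_{j-1}^\ell\oplus u_j^\ell.$$
By Lemma A.1(b), position $j$ receives $c_{j-1}^\ell$. Its position-wise map sets
$$u_j^{\ell+1}=\begin{cases}u_j^\ell&\text{if }(c_{j-1}^\ell,u_j^\ell)\in\{(B,1),(-B,-1)\},\\0&\text{otherwise.}\end{cases}$$

An increment is absorbed by the first layer whose counter is not full. It is lost only when all counters are full. Decrements behave symmetrically. Hence $C_j=\sum_\ell(c_j^\ell+B)$ satisfies
$$C_j=\min\{2BL,\max\{0,C_{j-1}+x_j\}\}.$$
Position $n+1$ receives and retains every $c_n^\ell$.

**The test.** Use two value coordinates to run two such counters, starting at $0$ and at $2BL-k+1\ge1$. Accept if both end where they started. This test is a fixed function of $2L$ integers.

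If all prefix sums of $x$ lie in $[0,k-1]$, neither counter is clamped. The test then accepts exactly when the total is zero.

Otherwise, at the first exit from $[0,k-1]$, exactly one counter is clamped, and the gap between them shrinks. No later step can enlarge the gap, so the test rejects. ∎

*Proof of Theorem 2.1(2).* Take $L=1$ and $k=2B$ above. Only position $n+1$ needs a sum, so Lemma A.1(a) with a single label suffices, and the embedding dimension is constant. The two accumulators start at $-B$ and $-B+1$. Under overflow to infinity, leaving $[0,k-1]$ makes one of them infinite, and the same test rejects. ∎

*Proof of Lemma 2.5.* The language has an automaton with states $-\infty<0<\dots<k-1<+\infty$, whose extreme states are absorbing. Its transitions are nondecreasing. The *summary* of a substring is its transition map, encoded in a constant number of bits.

Let $g=\lceil n^{1/L}\rceil$. At level $\ell$, divide the input into consecutive segments of length $g^\ell$, the last possibly shorter. Store each segment's summary at its first position.

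Layer $\ell$ uses a value vector with $g$ slots. Each level-$(\ell-1)$ segment writes its summary in the slot given by its rank within its parent segment. All other entries, and the values of all other positions, are zero.

Lemma A.1(a) gathers the slots at the parent's first position, or at $n+1$ in the last layer. Each coordinate receives at most one nonzero addend, so the sums are exact. The position-wise map composes the gathered summaries. Applying (3) recursively expresses this composition as a circuit of constant depth and size polynomial in $g$. The final summary determines $\mathsf{BAL}_k$. ∎

## C Tradeoffs in Other Precision Formats

### C.1 Floating-Point Precision

Consider a binary format with one sign bit, $e\ge2$ exponent bits, $s\ge1$ stored mantissa bits, and subnormal numbers. Tensors have fixed scales, as before. Ties round to even or toward zero.

**Theorem C.1.** *Fix $L\ge1$ and put $k=L\,2^{s+2}$.*

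1. *Every $L$-layer Transformer computing $\mathsf{BAL}_k$ whose accumulators have at most $2^{s+2}$ values has width at least $n^{1/L}/(\log n)^{O(k)}$.*
2. *In the floating-point format above, $L$ layers with $H=1$, $d_v=2$ and embedding dimension $O(\log n)$ compute $\mathsf{BAL}_k$.*

*Proof.* The first part is Lemma 2.3, since $L(2^{s+2}-1)\le k-1$.

For the second, take the smallest subnormal number as the unit. The format contains all integers of absolute value at most $B=2^{s+1}$, and its next value is $B+2$. Either tie rule rounds $\pm(B+1)$ to $\pm B$. The format thus counts to $B$, and Lemma 2.4 applies. ∎

### C.2 Overflow to Infinity

**Theorem C.2.** *Fix $p\ge3$ and $L\ge1$, and use fixed-point arithmetic with overflow to infinity. There is an explicit promise on $x\in\{-1,0,1\}^n$ under which deciding whether $\sum_jx_j=0$ with $L$ layers*

1. *requires width $n^{1/L}/(\log n)^{O(1)}$ with $p-1$ bits;*
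2. *is possible with $p$ bits, $H=d_v=1$ and embedding dimension $O(\log n)$.*

*Proof.* Put $B=2^{p-1}-1$ and $k=2BL$. Use the tree of Appendix B.2 with $w_1=\dots=w_{L-1}=2B+1$ and $w_L=2B$. The promise is that $x$ has the form (2) and every node, including the root, has a Boolean value. The total is zero exactly when the root has value one.

A $(p-1)$-bit accumulator has $2^{p-1}+1\le2B$ values, counting both infinities. The hard distribution satisfies the promise unless it aborts. The proof of Lemma 2.3 therefore gives the first part.

For the second part, layer $\ell$ computes the values of the nodes at height $2B\ell$. It stores each value at the first position of that node's substring.

Consider the word of such a node. In it, replace the word of each descendant at height $2B(\ell-1)$ by that descendant's value followed by zeros, keeping the sign with which it occurs. Apart from the zeros, the result is the word of a tree of height $2B$ with Boolean values. By (1), its prefix sums lie in $[-B,B]$.

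Each position can produce its letter of this word from its stored value and positional embedding. Lemma A.1(a) then sums the word exactly. In the last layer, position $0$ supplies the root's leading $1$, and position $n+1$ receives the root's value. ∎
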